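\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\orderO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title[The notch-plus-gap bound]{A Short Proof of the Notch-Plus-Gap Bound on the Chv\'atal-Gomory Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R \subseteq [0,1]^n$ be a polytope whose set of integer points $S \subsetneq \{0,1\}^n$ has notch $p$ and gap $\Delta$. Benchetrit, Fiorini, Huynh, and Weltge proved that the Chv\'atal-Gomory rank of $R$ is at most $p+\Delta-1$. We derive this bound from the definition of the Chv\'atal-Gomory closure by one short induction. The argument applies the induction hypothesis once for each coordinate, and finds that any point obstructing the desired cut must be a vertex of the cube. We also note that the bound is attained whenever $1 \leqslant \Delta \leqslant p$.
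\end{abstract}

\maketitle

\section{Introduction}

For a compact convex set $R \subseteq \R^n$, the \emph{Chv\'atal-Gomory closure} (\emph{CG-closure}) is
\[
    R' := \Big\{ x \in \R^n \;\Big|\; c^\intercal x \geqslant \big\lceil \min_{y \in R} c^\intercal y \big\rceil \text{ for all } c \in \Z^n \Big\},
\]
where $\emptyset' := \emptyset$. It is a compact convex subset of $R$ that keeps all integer points of $R$.\footnote{It is an intersection of closed halfspaces containing $R \cap \Z^n$. It lies in $R$ because a point outside a compact convex set can be strictly separated from that set by a hyperplane with an integer normal vector.} Write $R^{(0)} := R$ and $R^{(t)} := (R^{(t-1)})'$ for $t \geqslant 1$. If $R$ is a polytope, this sequence reaches $\conv(R \cap \Z^n)$ after finitely many steps (Chv\'atal~\cite{Chvatal73}), and the number of steps needed is the \emph{CG-rank} of $R$.

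For polytopes in $[0,1]^n$, Eisenbrand \& Schulz~\cite{ES2003} bounded the CG-rank by $\orderO(n^2 \log n)$. A recent preprint of Del Pia~\cite{DelPia2026} improves this to $\orderO(n^2)$, matching the lower bound of Rothvo{\ss} \& Sanit\`a~\cite{RS2017}. Cornu\'ejols \& Lee~\cite{CL2018} gave conditions on $S = R \cap \{0,1\}^n$ that yield bounds independent of $n$. For instance, four rounds suffice if the vertices outside $S$ induce a subgraph of the cube of treewidth at most $2$. Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW2018} obtained a bound for every value of the treewidth by means of two parameters, which we now recall.

The \emph{notch} of $S \subseteq \{0,1\}^n$ is the least $p \in \Z_{\geqslant 0}$ such that $S$ meets all $p$-dimensional faces of $[0,1]^n$; the empty set has notch $n+1$. The \emph{gap} of $S$ is the least $\Delta \in \Z_{\geqslant 0}$ such that $\conv(S)$ is the solution set of a system of inequalities
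\begin{equation} \label{eq:gap}
    \sum_{i \in I} c_i x_i + \sum_{j \in J} c_j (1 - x_j) \geqslant \delta,
\end{equation}
each of which has disjoint index sets $I, J \subseteq [n]$, nonnegative integer coefficients, a right-hand side $\delta \in \{0,\dotsc,\Delta\}$, and a bounding hyperplane spanned by $0/1$-points.

We give a simpler proof of their main theorem.

\begin{thm}[{\cite[Thm.~1]{BFHW2018}}] \label{thm:main}
    If $S \subsetneq \{0,1\}^n$ has notch $p$ and gap $\Delta$, then every polytope $R \subseteq [0,1]^n$ with $R \cap \{0,1\}^n = S$ has CG-rank at most $p + \Delta - 1$.
\end{thm}

The only earlier proof that we know of is the one in~\cite[Sec.~3]{BFHW2018}, an induction on $\delta$. Its base case $\delta = 1$ is a separate lemma resting on two other results. One says that a $k$-dimensional polytope in the cube without integer points disappears within $k$ rounds, for $k \geqslant 1$ (Bockmayr, Eisenbrand, Hartmann, and Schulz~\cite{BEHS1999}; see~\cite[Lem.~2.2]{ES2003}). The other says that the CG-closure commutes with taking faces (see~\cite[Lem.~5.17]{CCZ2014}). The induction step then lowers each positive coefficient in turn, averages the resulting inequalities, scales the average by a suitable $1+\varepsilon$, and rounds.

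Our proof uses neither of these two results, and it involves no averaging or scaling. Its base case is trivial, because the induction can lower the notch of the inequality as well as its right-hand side. We associate one auxiliary inequality with each coordinate. At a point that obstructs the rounding, this inequality forces the coordinate to be $0$ or $1$.

Two ingredients come from earlier work. The auxiliary inequalities for positive coefficients are the ones averaged in~\cite{BFHW2018}. The notch of an inequality was defined by Fiorini, Huynh, and Weltge~\cite{FHW2017}, who also lower it by giving one variable the coefficient $\delta$, in their analysis of a different strengthening procedure~\cite[proof of Thm.~5]{FHW2017}.

\subsubsection*{Paper structure}

Section~\ref{sec:parameters} explains the parameters of the induction. The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:proof}, which can be read directly after the definitions above. Section~\ref{sec:tight} shows that the bound is exact when $1 \leqslant \Delta \leqslant p$.

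\section{Discussion of the parameters}
\label{sec:parameters}

The bound $p+\Delta-1$ suggests that each round should pay for one unit of notch or one unit of gap. The set $S$ does not change from round to round, so we measure both quantities on individual inequalities.

Consider an inequality $c^\intercal x \geqslant \delta$ with $c \in \Z^n_{\geqslant 0}$ and $\delta \in \Z_{\geqslant 1}$. The role of the gap is played by $\delta$. Following~\cite[Sec.~3]{FHW2017}, the \emph{notch} of the inequality is the least $\nu \in \Z_{\geqslant 0}$ such that all $0/1$-points with at least $\nu$ ones satisfy it. Writing $e_i$ for the $i$-th unit vector, the auxiliary inequality for coordinate $i$ is
\[
    (c - e_i)^\intercal x \geqslant \delta - 1 \quad \text{if } c_i \geqslant 1,
    \qquad\qquad
    (c + \delta e_i)^\intercal x \geqslant \delta \quad \text{if } c_i = 0.
\]
On the cube, both follow from $c^\intercal x \geqslant \delta$. We will see that the first lowers $\delta$ without raising $\nu$, while the second lowers $\nu$ and keeps $\delta$.

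\section{Proof of Main Theorem}
\label{sec:proof}

\begin{lem} \label{lem:main}
    Let $R \subseteq [0,1]^n$ be a polytope and $S := R \cap \{0,1\}^n$. Suppose that $c \in \Z^n_{\geqslant 0}$ and $\delta, \nu \in \Z_{\geqslant 0}$ satisfy
    \begin{equation} \label{eq:hyp}
        c^\intercal y \geqslant \delta \quad \text{for every } y \in \{0,1\}^n \text{ that lies in } S \text{ or has at least } \nu \text{ ones.}
    \end{equation}
    Then $c^\intercal x \geqslant \delta$ is valid for $R^{(t)}$ for every $t \in \Z_{\geqslant 0}$ with $t \geqslant \nu + \delta - 1$.
\end{lem}

\begin{proof}
    We use induction on $t$, for all triples $(c,\delta,\nu)$ at once. The case $\delta = 0$ is trivial. If $\delta \geqslant 1$, then $\nu \geqslant 1$ (consider $y = 0$), and so $t \geqslant 1$. By compactness and the definition of the CG-closure, it suffices to show that no $x \in R^{(t-1)}$ has $c^\intercal x \leqslant \delta - 1$. Suppose that $x$ is such a point.

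    If $c_i \geqslant 1$, then $(c - e_i, \delta - 1, \nu)$ satisfies~\eqref{eq:hyp}, because $y_i \leqslant 1$. By induction,
    \[
        c^\intercal x - x_i \geqslant \delta - 1 \geqslant c^\intercal x,
    \]
    so $x_i = 0$. As this holds for all such $i$, we have $c^\intercal x = 0$.

    If $c_i = 0$, then $(c + \delta e_i, \delta, \nu - 1)$ satisfies~\eqref{eq:hyp}. This is clear when $y \in S$ or $y_i = 1$; otherwise $y + e_i$ is a $0/1$-point with at least $\nu$ ones, and $c^\intercal y = c^\intercal (y + e_i) \geqslant \delta$. By induction,
    \[
        \delta x_i = (c + \delta e_i)^\intercal x \geqslant \delta,
    \]
    so $x_i = 1$.

    Hence $x$ is a $0/1$-point of $R$ with $c^\intercal x < \delta$, which contradicts~\eqref{eq:hyp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let $t := p + \Delta - 1$, which is nonnegative since $S \neq \{0,1\}^n$ gives $p \geqslant 1$. It suffices to show that every inequality~\eqref{eq:gap} with $\delta \leqslant \Delta$ that is valid for $S$ is valid for $R^{(t)}$.

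    The substitution $x_j \mapsto 1 - x_j$ is a symmetry of the cube, so it preserves the notch. It also commutes with the CG-closure, since it only negates one coefficient of each cut and shifts the right-hand side by an integer. We may therefore assume that the inequality reads $c^\intercal x \geqslant \delta$ with $c \in \Z^n_{\geqslant 0}$.

    If $y \in \{0,1\}^n$ has at least $p$ ones, then the face $\{x \mid 0 \leqslant x \leqslant y\}$ of the cube has dimension at least $p$. It thus contains some $s \in S$, and $c^\intercal y \geqslant c^\intercal s \geqslant \delta$. So~\eqref{eq:hyp} holds with $\nu = p$, and Lemma~\ref{lem:main} applies.
\end{proof}

The base case of the original proof~\cite[Lem.~10]{BFHW2018} is, after flipping coordinates, the instance of Lemma~\ref{lem:main} in which $\delta = 1$, the vector $c$ is a $0/1$-vector with $k$ zeros, and $\nu = k+1$. The lemma also recovers the fact from~\cite{BEHS1999} that $R^{(n)} = \emptyset$ when $S = \emptyset$. Indeed, the triple $(e_1,1,n)$ shows that $x_1 \geqslant 1$ is valid for $R^{(n)}$, and by symmetry so is $x_1 \leqslant 0$.

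\section{Tightness when the Gap is at Most the Notch}
\label{sec:tight}

We close with an example in which no round can be saved. It uses the half-integral points of Chv\'atal, Cook, and Hartmann~\cite[Lem.~7.2]{CCH1989}, which also underlie the lower bound of $p-1$ in~\cite[Prop.~3]{BFHW2018}. We include their short argument.

\begin{prop}
    For all integers $p \geqslant \Delta \geqslant 1$ and $n \geqslant p + \Delta$, there is a polytope $R \subseteq [0,1]^n$ of CG-rank $p + \Delta - 1$ whose set of integer points has notch $p$ and gap $\Delta$.
\end{prop}

\begin{proof}
    Let $S$ consist of the $0/1$-points that satisfy
    \begin{equation} \label{eq:card}
        x_{p-\Delta+1} + \dotsb + x_n \geqslant \Delta.
    \end{equation}
    A $p$-dimensional face of the cube leaves at least $\Delta$ of the variables in~\eqref{eq:card} free, so it meets $S$. The $(p-1)$-dimensional face given by $x_p = \dotsb = x_n = 0$ does not. Thus $S$ has notch $p$. By total unimodularity, $\conv(S)$ is described by~\eqref{eq:card} and the bounds $0 \leqslant x_i \leqslant 1$. The hyperplane of~\eqref{eq:card} meets the interior of the cube, so it defines a facet of $\conv(S)$ and is spanned by $0/1$-points. Hence the gap $\Delta^*$ of $S$ is at most $\Delta$.

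    Let $A_k$ be the set of points in $\{0,\frac12,1\}^n$ with exactly $k$ entries equal to $\frac12$. Put $R := \conv(S \cup A_1)$, so that $R \cap \{0,1\}^n = S$. We claim that $A_k \subseteq R^{(k-1)}$ for all $k \in [n]$. This is clear for $k = 1$, so assume it for some $k < n$. Let $a \in A_{k+1}$ and $c \in \Z^n$, and let $m$ be the minimum of $c^\intercal x$ over $R^{(k-1)}$. Whenever $a_i = \frac12$, both points $a \pm \frac12 e_i$ lie in $A_k$, so $m \leqslant c^\intercal a - \frac12 |c_i|$. If $c^\intercal a \in \Z$, this gives $\lceil m \rceil \leqslant c^\intercal a$. Otherwise, $c^\intercal a - \frac12 \in \Z$ and we can choose $i$ with $a_i = \frac12$ and $c_i$ odd, so again $\lceil m \rceil \leqslant c^\intercal a$. Thus $a \in R^{(k)}$, proving the claim.

    Consider the point whose first $p + \Delta - 1$ entries are $\frac12$ and whose other entries are $0$. It lies in $R^{(p+\Delta-2)}$, and the left-hand side of~\eqref{eq:card} takes the value $\Delta - \frac12$ there. So the CG-rank of $R$ is at least $p + \Delta - 1$. By Theorem~\ref{thm:main} it is at most $p + \Delta^* - 1$. It follows that $\Delta^* = \Delta$ and that the CG-rank equals $p + \Delta - 1$.
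\end{proof}

\end{document}
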